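\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{remarks}{Remarks}

\begin{document}

\begin{center}
{\sc A Short Proof of the Consistency of the Bayes Estimator\\ of a Regression Curve}\vspace{2ex}\\
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{.4cm}

\begin{quote}
{\small {\sc Abstract.} A short proof is given of Nogales' theorem that the regression curve of the posterior predictive distribution is a strongly consistent Bayes estimator whose $L^1$ and quadratic Bayes risks tend to 0. Doob's consistency theorem is replaced by one remark: an infinite sample with an extra observation placed in front is again an infinite sample. The proof needs no law of large numbers, no identifiability and no topological assumption.}
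\end{quote}

\vspace{2ex}
\noindent{\em AMS Subject Class.} (2020): 62F15, 62G08, 62G20, 60G09.

\noindent{\em Key words and phrases:} Bayesian regression, posterior predictive distribution, strong consistency, conditional independence.

\section{Introduction.}

Nogales (2022a) identifies the Bayes estimator of a regression curve as the regression curve of the posterior predictive distribution. Nogales (2022b) proves that this estimator is strongly consistent and that its Bayes risk tends to 0, for an identifiable model whose parameter and covariate spaces are standard Borel. The estimator is a martingale, so it converges, and the difficulty is to identify the limit. This is done there with the theorem of Doob (1949), which recovers the parameter as a measurable function of the infinite sample. That recovery uses the strong law of large numbers and the Lusin--Souslin theorem on injective Borel maps; Miller (2018) gives the details.

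The purpose of this note is to show that the parameter need not be recovered. It is enough that, once an infinite sample is known, one more observation tells nothing new about the parameter, and this follows from Pythagoras' theorem. Theorem 1 below contains the three assertions of Nogales' theorem, optimality included, without its three regularity conditions. Apart from basic measure theory, only the martingale convergence theorem is quoted.

The device of comparing the norms of two nested conditional expectations is not new. It is the contraction argument used to prove de Finetti's theorem in Aldous (1985, Lemma 3.4) and Kallenberg (2005, Lemma 1.3), and the step that follows it here is a form of the chain rule for conditional independence (Dawid (1979)). Our contribution is their application to this problem. For other treatments of Bayesian consistency that do not presuppose identifiability, see the theory of exact estimability in Florens et al. (1990) and, for densities, Lijoi et al. (2004). Xu and Raginsky (2022) write the quadratic Bayes risk in terms of the two conditional expectations of Lemma 1 below and, for bounded responses, bound it by a mutual information.

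Two examples follow the theorem. An appendix, not used in the proof, checks that the usual measurability convention costs nothing under Nogales' conditions.

\section{The framework.}

The setting is that of Nogales (2022b), in lighter notation. On a Bayesian experiment $(\Omega,\mathcal A,\{P_\theta\colon\theta\in(\Theta,\mathcal T,Q)\})$ we have a statistic $X_1$, with values in a measurable space $(\Omega_1,\mathcal A_1)$, and a real statistic $X_2$. Their joint distribution $R_\theta$ on $\mathcal Z:=\Omega_1\times\mathbb R$ is assumed to be a Markov kernel in $\theta$, and $\int E_\theta(X_2^2)\,dQ(\theta)<\infty$.

All random variables below are defined on $\mathcal Z^{\mathbb N}\times\mathcal Z\times\Theta$, with the product $\sigma$-field and the probability
$$
d\Pi(x',z,\theta):=dR_\theta^{\mathbb N}(x')\,dR_\theta(z)\,dQ(\theta).
$$
The three coordinates are the sample $D=(Z_1,Z_2,\dots)$, a new observation $Z_0=(X,Y)$, and the parameter $\vartheta$. Thus $\vartheta$ has law $Q$ and, given $\vartheta=\theta$, the variables $Z_0,Z_1,Z_2,\dots$ are independent with law $R_\theta$. We write $E$ for expectation under $\Pi$, so that $E(Y^2)<\infty$, and put $D_n:=(Z_1,\dots,Z_n)$. In Nogales' notation, $\Pi$ is $\Pi_{\mathbb N}$ and the law of $(D_n,Z_0,\vartheta)$ is $\Pi_n$.

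The posterior distribution $R^*_{n,x'}$ is the conditional distribution of $\vartheta$ given $D_n=x'$. Its existence is part of the setting, and is automatic if $\Theta$ is standard Borel. The posterior predictive distribution is
$$
K_{n,x'}(C):=\int_\Theta R_\theta(C)\,dR^*_{n,x'}(\theta).
$$
For every measurable $C\subset\mathcal Z$, the definition of $\Pi$ and the tower property give
\begin{equation}\label{laws}
\begin{aligned}
\Pi(Z_0\in C\mid\vartheta,D)&=R_\vartheta(C),\\
\Pi(Z_0\in C\mid D_n)&=E(R_\vartheta(C)\mid D_n)=K_{n,D_n}(C).
\end{aligned}
\end{equation}

A {\em regression curve} of a probability $\mu$ on $\mathcal Z$ with $\int|y|\,d\mu<\infty$ is a version $g$ of the conditional mean of $y$ given $x$ under $\mu$. It satisfies
\begin{equation}\label{curve}
\int|g(x)|\,d\mu\le\int|y|\,d\mu,\qquad
\int_{A\times\mathbb R}g(x)\,d\mu=\int_{A\times\mathbb R}y\,d\mu\quad(A\in\mathcal A_1).
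\end{equation}
Let $r_\theta$ be a regression curve of $R_\theta$, and $m_n^*(x',\cdot)$ one of $K_{n,x'}$; this is required only for almost all $\theta$ and $x'$. As in Nogales (2022b), the maps $(\theta,x)\mapsto r_\theta(x)$ and $(x',x)\mapsto m_n^*(x',x)$ are taken to be measurable, so that the risks are defined. Any such versions may be used.

An {\em estimator} is a measurable map $m_n:\mathcal Z^n\times\Omega_1\to\mathbb R$. Its $L^1$ and quadratic Bayes risks are $E|m_n(D_n,X)-r_\vartheta(X)|^k$ for $k=1$ and $k=2$, respectively.

\section{Consistency of the Bayes estimator.}

We begin by writing both the curve and its estimator as conditional means of $Y$.

\begin{lemma}
Almost surely,
$$
r_\vartheta(X)=E(Y\mid\vartheta,D,X)\qquad\text{and}\qquad m_n^*(D_n,X)=E(Y\mid D_n,X).
$$
\end{lemma}

\begin{proof}
Take $S=(\vartheta,D)$ in the first case and $S=D_n$ in the second. By \eqref{laws}, the left-hand side has the form $g(S,X)$, where $g(s,\cdot)$ is a regression curve of the conditional distribution of $(X,Y)$ given $S=s$. Integrating \eqref{curve} with respect to the law of $S$ gives $E|g(S,X)|\le E|Y|$ and
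$$
E\big[g(S,X)\,I_{\{S\in B,\,X\in A\}}\big]=E\big[Y\,I_{\{S\in B,\,X\in A\}}\big]
$$
for all measurable $A$ and $B$. These events form a $\pi$-system that contains the whole space and generates $\sigma(S,X)$. Hence $g(S,X)=E(Y\mid S,X)$.
\end{proof}

The next lemma takes the place of Doob's theorem.

\begin{lemma}
Almost surely, $E(Y\mid\vartheta,D,X)=E(Y\mid D,X)$.
\end{lemma}

\begin{proof}
Let $D^+:=(Z_0,Z_1,Z_2,\dots)$. Fix $T\in\mathcal T$ and put
$$
U:=\Pi(\vartheta\in T\mid D),\qquad V:=\Pi(\vartheta\in T\mid D^+).
$$
The pairs $(\vartheta,D)$ and $(\vartheta,D^+)$ have the same law. So, if $U=u(D)$, then $V=u(D^+)$ a.s., and $E(U^2)=E(V^2)$. Since $\sigma(D)\subset\sigma(D^+)$, we also have $U=E(V\mid D)$. Therefore
$$
E[(V-U)^2]=E(V^2)-E(U^2)=0,
$$
that is, $U=V$ a.s.

Now let $W:=Y-E(Y\mid D,X)$ and $B\in\sigma(D,X)$. Then
$$
E\big[W I_B\,I_{\{\vartheta\in T\}}\big]=E[W I_B V]=E[W I_B U]=0.
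$$
The first equality holds because $WI_B$ is $\sigma(D^+)$-measurable. The last holds because $I_BU$ is bounded and $\sigma(D,X)$-measurable, while $E(W\mid D,X)=0$. The events $B\cap\{\vartheta\in T\}$ form a $\pi$-system that contains the whole space and generates $\sigma(\vartheta,D,X)$. Hence $E(W\mid\vartheta,D,X)=0$, which is the claim.
\end{proof}

Write $M_n:=m_n^*(D_n,X)$ and $r:=r_\vartheta(X)$. By Lemma 1, both belong to $L^2(\Pi)$, and $M_n=E(r\mid D_n,X)$ by the tower property. If $m_n$ is an estimator with finite quadratic risk, then $m_n(D_n,X)$ is square integrable and $\sigma(D_n,X)$-measurable, so
$$
E[(m_n(D_n,X)-r)^2]=E[(M_n-r)^2]+E[(m_n(D_n,X)-M_n)^2].
$$
Thus $m_n^*$ minimizes the quadratic Bayes risk.

The martingale convergence theorem (Kallenberg (2002, Corollary 7.22 and Theorem 7.23)) states that, if $\xi\in L^p$ with $1\le p<\infty$ and the $\sigma$-fields $\mathcal G_n$ increase and together generate $\mathcal G$, then $E(\xi\mid\mathcal G_n)\to E(\xi\mid\mathcal G)$ a.s. and in $L^p$. Take $\xi=Y$ and $\mathcal G_n=\sigma(D_n,X)$. With the two lemmas, we get
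$$
M_n=E(Y\mid D_n,X)\longrightarrow E(Y\mid D,X)=E(Y\mid\vartheta,D,X)=r
$$
almost surely, in $L^1$ and in $L^2$. This completes the proof of the following theorem.

\begin{theorem}
In the framework of Section 2, where $E_\theta(X_2^2)$ has finite prior mean, the posterior predictive regression curve $m_n^*$ has these properties.

(i) It is the Bayes estimator for quadratic loss: for every estimator $m_n$,
$$
E[(m_n^*(D_n,X)-r_\vartheta(X))^2]\le E[(m_n(D_n,X)-r_\vartheta(X))^2].
$$

(ii) It is strongly consistent:
$$
\lim_n m_n^*(D_n,X)=r_\vartheta(X),\qquad\Pi\text{-a.s.}
$$

(iii) Its $L^1$ and quadratic Bayes risks tend to 0:
$$
\lim_n E|m_n^*(D_n,X)-r_\vartheta(X)|^k=0,\qquad k=1,2.
$$
\end{theorem}

\begin{remarks}
1) Theorem 1 of Nogales (2022b) is the case in which $(\Omega_1,\mathcal A_1)$ is standard Borel, $\Theta$ is a Borel subset of a Polish space, and $\theta\mapsto R_\theta$ is injective.

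2) The two lemmas use only $E|Y|<\infty$. A finite first moment is therefore enough for (ii), and (iii) holds for every real $k\ge1$ with $E|Y|^k<\infty$.
\end{remarks}

\section{Examples.}

\begin{example}
The new covariate $X$ may itself carry information about the parameter, which is why it appears among the conditioning variables. In Example 2 of Nogales (2022b), $Q$ is uniform on $]0,1[$, the variables $X_1$ and $X_2$ take values in $\{0,1\}$, and
$$
P_\theta(X_1=1)=\theta,\qquad r_\theta(1)=\theta,\qquad r_\theta(0)=1-\theta.
$$
Let $n_{ij}$ count the sample points equal to $(i,j)$, and put $a=n_{00}+n_{10}+2n_{11}$ and $b=2n-a$. The likelihood is $\theta^a(1-\theta)^b$, so the posterior is the beta distribution with parameters $a+1$ and $b+1$. Hence
$$
m_n^*(x',1)=\frac{\int\theta^2\,dR^*_{n,x'}(\theta)}{\int\theta\,dR^*_{n,x'}(\theta)}=\frac{a+2}{2n+3},
\qquad
m_n^*(x',0)=\frac{b+2}{2n+3}.
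$$
(These expressions correct the ones printed in that example.) They converge almost surely to $\theta$ and $1-\theta$, in agreement with Theorem 1.
\end{example}

\begin{example}
Let $X_1$ have a fixed distribution on $\mathbb R^d$. Given $X_1=x$, let $X_2$ be normal with variance 1 and mean
$$
r_\theta(x)=\sum_{j=1}^J a_j\tanh(\langle w_j,x\rangle+b_j),
$$
where the coordinates of $\theta=(a_j,w_j,b_j)_{j\le J}$ have independent standard normal priors. Then $E_\theta(X_2^2)\le1+J\sum_ja_j^2$ has finite prior mean. The model is not identifiable, since $R_{-\theta}=R_\theta$, and by symmetry the posterior mean of $\theta$ is 0 for every sample. Theorem 1 nevertheless applies. As the law of $X_1$ does not depend on $\theta$, the consistent Bayes estimator is
$$
m_n^*(x',x)=\int_\Theta r_\theta(x)\,dR^*_{n,x'}(\theta).
$$
\end{example}

\section{Appendix.}

The jointly measurable versions of Section 2 exist whenever $\mathcal A_1$ is countably generated, and in particular when $(\Omega_1,\mathcal A_1)$ is standard Borel.

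To see this, let $S=\vartheta$ and $\mu_s=R_s$, or let $S=D_n$ and $\mu_s=K_{n,s}$. In both cases $\mu_s$ is the conditional distribution of $(X,Y)$ given $S=s$. Choose a measurable real function $g$ with $g(S,X)=E(Y\mid S,X)$. For almost every $s$, both $y$ and $g(s,x)$ are $\mu_s$-integrable. For each $A\in\mathcal A_1$ we have $E[(Y-g(S,X))I_A(X)\mid S]=0$, that is,
$$
\int_{A\times\mathbb R}\big(y-g(s,x)\big)\,d\mu_s(x,y)=0\qquad\text{for almost every }s.
$$
Outside a single null set of values of $s$, this holds for all $A$ in a countable field generating $\mathcal A_1$, and hence for all $A\in\mathcal A_1$. For those $s$, the function $g(s,\cdot)$ is a regression curve of $\mu_s$.

\section{References.}

\begin{itemize}

\item Aldous, D.J. (1985) Exchangeability and related topics, in \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII, Lecture Notes in Mathematics 1117, Springer, Berlin, 1--198.

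\item Dawid, A.P. (1979) Conditional independence in statistical theory, Journal of the Royal Statistical Society, Series B 41(1), 1--31.

\item Doob, J.L. (1949) Application of the theory of martingales, in Le Calcul des Probabilit\'es et ses Applications, CNRS, Paris, 23--27.

\item Florens, J.-P., Mouchart, M., Rolin, J.-M. (1990) Elements of Bayesian Statistics, Marcel Dekker, New York.

\item Kallenberg, O. (2002) Foundations of Modern Probability, 2nd ed., Springer, New York.

\item Kallenberg, O. (2005) Probabilistic Symmetries and Invariance Principles, Springer, New York.

\item Lijoi, A., Pr\"unster, I., Walker, S.G. (2004) Extending Doob's consistency theorem to nonparametric densities, Bernoulli 10(4), 651--663.

\item Miller, J.W. (2018) A detailed treatment of Doob's theorem, arXiv:1801.03122.

\item Nogales, A.G. (2022a) Optimal Bayesian estimation of a regression curve, a conditional density, and a conditional distribution, Mathematics 10(8), 1213.

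\item Nogales, A.G. (2022b) Consistency of the Bayes estimator of a regression curve, arXiv:2207.09573.

\item Xu, A., Raginsky, M. (2022) Minimum excess risk in Bayesian learning, IEEE Transactions on Information Theory 68(12); arXiv:2012.14868.

\end{itemize}

\end{document}
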